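\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Local Quadratic Rate of a Subspace Method
for the Structured Real Stability Radius in the Smooth Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The structured real stability radius of a stable system $x'=Ax$ is the
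reciprocal of a maximin value: a second singular value is minimized over a
scaling parameter, and the result is maximized over the frequency. Aliyev
introduced a subspace method for this problem. His main theorem states that
the error is squared in each step, up to a constant, when consecutive iterates
are close to a local maximizer. It assumes that, at this maximizer, the singular
value is simple, the reduced resolvents are uniformly bounded, and the outer
objective has a nonzero second derivative. We give a short, self-contained
proof of this theorem under the same assumptions. The proof compares the values
of the full and reduced objectives at two frequencies. It rests on an exact
formula for the interpolation error and on a $2\times2$ computation that
locates the inner minimizer. No derivative of the reduced outer objective is
needed.
\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be a \textit{stable} matrix, so that its eigenvalues
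have negative real parts and all solutions of
\[
x'=Ax
\]
decay. Given $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, the
\textit{structured real stability radius}
\[
r_\R(A;B,C):=\inf\left\{\norm{\Delta}\;:\;\Delta\in\R^{m\times p},\;
A+B\Delta C\text{ is not stable}\right\}
\]
measures how large a real perturbation has to be in order to destroy this
property. All norms in this paper are $2$-norms.

For a $p\times m$ matrix $M=X+\ri Y$ with $X,Y$ real, and for $\gamma>0$, put
\[
T(M,\gamma):=\begin{bmatrix}X&-\gamma Y\\ \gamma^{-1}Y&X\end{bmatrix},
\qquad f(M,\gamma):=\sigma_2\big(T(M,\gamma)\big),
\]
where $\sigma_2$ is the second largest singular value. In terms of the transfer
function $H(s):=C(sI-A)^{-1}B$, the formula of Qiu et al.\ \cite{Qiu1995} reads
\begin{equation}\label{eq:qiu}
r_\R(A;B,C)^{-1}=\sup_{\omega\in\R}\mu(\omega),\qquad
\mu(\omega):=\inf_{\gamma\in\Omega}f\big(H(\ri\omega),\gamma\big),
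\end{equation}
with $\Omega=(0,1]$. Aliyev \cite{Aliyev2021} maximizes $\mu$ for large $n$ by
a subspace method, and analyzes the method with $\Omega$ truncated to
$[\Gamma,1]$, where $0<\Gamma<1$. Everything below holds for either choice of
$\Omega$.

\subsection{Literature Review}
The result that concerns us is \cite[Theorem~3.7]{Aliyev2021}, and the proof
given there is the only one we know of. It follows a scheme that has also been
used for eigenvalue optimization \cite{Kangal2018}, for $\mathcal H_\infty$
norms \cite{Aliyev2017,Aliyev2020} and for nonlinear eigenvalue problems
\cite{Aziz2020}. First, Hermite interpolation is transferred from $H$ to $\mu$,
$\mu'$ and $\mu''$. Next, the reduced objectives are shown to be Lipschitz,
to be analytic, and to have bounded third derivatives, uniformly in the
subspace. Finally, two Taylor expansions are subtracted. The uniform estimates
are the laborious part, and for the Lipschitz and third derivative bounds
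\cite{Aliyev2021} refers mainly to \cite{Aliyev2020}. The scheme also applies
the implicit function theorem to the inner optimizer, which calls for a nonzero
second derivative in the inner variable. Such a condition is assumed in
\cite{Aliyev2020} and left implicit in \cite{Aliyev2021}.

Our proof omits all of these steps. It works with the single function $f$, which
does not depend on the subspace, and it uses the optimality of the new iterate
only through one inequality between function values.

Several of the underlying ideas are known. Lemma~\ref{lem:error} is the moment
matching property of rational Krylov spaces \cite{Beattie2009,Grimme1997},
written with its remainder. Bounding the displacement of an optimizer by
quadratic growth and the Lipschitz constant of the perturbation is a standard
device \cite[Proposition~4.32]{Bonnans2000}, which we adapt to a maximin
problem. Kressner, Lu and Vandereycken \cite{Kressner2018} used interpolation
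error bounds to analyze a related subspace method. The unimodality of
$f(M,\cdot)$, and singular vector relations like those in the proof of
Lemma~\ref{lem:inner}, go back to \cite{Qiu1995}, and the description of $f$ by
the inertia of real quadratic forms to \cite{Bernhardsson1998}.
Lemma~\ref{lem:inner} is a quantitative counterpart of this unimodality, for
which we know no reference. None of these results is assumed below.

Section~\ref{sec:subspace} recalls the method and derives the error formula.
Section~\ref{sec:roc} lists the assumptions, locates the inner minimizer and
proves the theorem.

\section{Subspace Framework for $r_\R(A;B,C)$}\label{sec:subspace}
Let the columns of $V$ be an orthonormal basis of a subspace
$\cV\subseteq\C^n$. The full and reduced resolvents are
\[
R(s):=(sI-A)^{-1},\qquad R^\cV(s):=V(sI-V^*AV)^{-1}V^*.
\]
Thus $H(s)=CR(s)B$, and the reduced counterparts of $H$ and $\mu$ are
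\[
H^\cV(s):=CR^\cV(s)B,\qquad
\mu^\cV(\omega):=\inf_{\gamma\in\Omega}f\big(H^\cV(\ri\omega),\gamma\big).
\]
Algorithm~\ref{alg} is the method of \cite{Aliyev2021}, with $\Col$ denoting
the column space. As in that paper, the maximizers that it selects are
understood to exist.

\begin{algorithm}[h]
\caption{Aliyev's subspace method}\label{alg}
\begin{algorithmic}[1]
\STATE Pick $\omega_1\in\R$ and set $\cV_0\gets\{0\}$.
\FOR{$k=1,2,\dots$}
\STATE $\cV_k\gets\cV_{k-1}+\Col\begin{bmatrix}
R(\ri\omega_k)B&R(\ri\omega_k)^2B&R(\ri\omega_k)^3B\end{bmatrix}$.
\STATE $\omega_{k+1}\gets$ a global maximizer of $\mu^{\cV_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The construction of $\cV_k$ enters the analysis only through the following
identity, with $s_0=\ri\omega_k$.

\begin{lemma}[Interpolation Error]\label{lem:error}
Let $\cV$ contain the columns of $R(s_0)^jB$ for $j=1,2,3$. Then, wherever
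$R(s)$ and $R^\cV(s)$ exist,
\[
H^\cV(s)-H(s)=(s_0-s)^3\,C\big(R^\cV(s)-R(s)\big)R(s_0)^3B.
\]
\end{lemma}

\begin{proof}
The matrix $G:=R^\cV(s)-R(s)$ satisfies $G(sI-A)V=V-V=0$. Hence
$G(s_0I-A)v=(s_0-s)Gv$ for all $v\in\cV$. In particular,
$GR(s_0)^{j-1}B=(s_0-s)GR(s_0)^jB$ for $j=1,2,3$, and so
$CGB=(s_0-s)^3CGR(s_0)^3B$.
\end{proof}

\section{Rate of Convergence Analysis}\label{sec:roc}
Fix a local maximizer $\omega_*$ of $\mu$ and write $M_*:=H(\ri\omega_*)$. We
work under the two assumptions of \cite{Aliyev2021}.

\begin{assumption}[Smoothness]\label{ass:simple}
The function $f(M_*,\cdot)$ attains its infimum over $\Omega$ at a point
$\gamma_*$, and $f(M_*,\gamma_*)$ is a simple singular value of
$T(M_*,\gamma_*)$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
An orthonormal basis $V_k$ of $\cV_k$ satisfies
$\sigma_{\min}(\ri\omega_*I-V_k^*AV_k)\ge\beta$, where $\beta>0$ is fixed.
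\end{assumption}

For $\Omega=[\Gamma,1]$ the infimum is always attained, and $\gamma_*=\Gamma$
is allowed. \textit{Constants}, including those in $O(\cdot)$, depend only on
$A,B,C,\Omega,\omega_*,\gamma_*$ and $\beta$. They never depend on $k$, the
iterates or the subspaces.

We use one fact from perturbation theory \cite{Magnus1985}. A simple eigenvalue
of a real symmetric matrix $S$, and a suitably chosen unit eigenvector $z$, are
locally $C^\infty$ functions of $S$, and the derivative of the eigenvalue in the
direction $\dot S$ is $z^T\dot Sz$.

The rank of $T(M,\gamma)$ is $2\rank M$, which is never $1$. So
$\sigma_1>\sigma_2$ forces $\sigma_2>0$, and by Assumption~\ref{ass:simple} the
number $f^2$ is a positive simple eigenvalue of $T^TT$ at $(M_*,\gamma_*)$. We
fix a closed ball $\cN$ around $(M_*,\gamma_*)$ on which this remains true. On
$\cN$, the function $f$ is smooth in the real variables $(X,Y,\gamma)$, and its
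gradient is bounded and Lipschitz.

The next lemma says that the inner minimizer moves at most in proportion to $M$.

\begin{lemma}[Location of the Inner Minimizer]\label{lem:inner}
Under Assumption~\ref{ass:simple} there is a constant $K$ such that, for all $M$
close enough to $M_*$, the function $f(M,\cdot)$ attains its infimum over
$\Omega$, and every minimizer $\gamma$ satisfies
\[
|\gamma-\gamma_*|\le K\norm{M-M_*}.
\]
\end{lemma}

\begin{proof}
Let $M=X+\ri Y$ be close to $M_*$ and let $\gamma\in\Omega$. Put
$\tau:=f(M,\gamma_*)$, $t:=\gamma^2$, $t_*:=\gamma_*^2$ and
$D:=\diag(\gamma I,I)$. Multiplying out gives
\[
F_t:=D\big(T(M,\gamma)^TT(M,\gamma)-\tau^2I\big)D=tP+Q,
\]
where
\[
Q:=\begin{bmatrix}Y&X\end{bmatrix}^T\begin{bmatrix}Y&X\end{bmatrix}
-\tau^2\diag(0,I),\qquad
P:=J^TQJ,\qquad J:=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\]
By Sylvester's law of inertia, the second largest eigenvalue $\lambda_2(F_t)$
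has the same sign as $f(M,\gamma)-f(M,\gamma_*)$. We show that this sign is
positive unless $\gamma$ is close to $\gamma_*$.

By simplicity, the kernel of $F_{t_*}$ is spanned by a unit vector $z$, which we
choose to depend smoothly on $M$. Set $g:=Pz$ and $d:=z^Tg$. From $Qz=-t_*g$,
$PJ=JQ$ and $QJ=JP$ we obtain
\begin{equation}\label{eq:action}
F_tz=\alpha_1g,\qquad F_tJz=\alpha_2Jg,\qquad\text{where}\quad
\alpha_1:=t-t_*,\quad\alpha_2:=1-tt_*.
\end{equation}
The vector $F_{t_*}Jz=(1-t_*^2)Jg$ is nonzero because $Jz\perp z$, and it is
orthogonal to $z$ because $F_{t_*}$ is symmetric. Hence $t_*<1$, $g\ne0$ and
$z^TJg=0$. With $Z:=\begin{bmatrix}z&Jz\end{bmatrix}$, it now follows from
\eqref{eq:action} that, for every $\varepsilon$,
\begin{equation}\label{eq:diag}
Z^T\big(F_t+\varepsilon F_t^2\big)Z=
\diag\big(\alpha_jd+\varepsilon\alpha_j^2\norm{g}^2\big)_{j=1,2}.
\end{equation}

Let $d_*$ be the value of $d$ for $M=M_*$. For this $M$, the eigenvalue
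$\lambda_2(F_t)$ is nonnegative for all $\gamma\in\Omega$. At $t_*$ it vanishes,
and its derivative there is $z^TPz=d_*$. Therefore $(t-t_*)d_*\ge0$ for all
$\gamma\in\Omega$, and the choice $t=1$ gives $d_*\ge0$. Since also
$\alpha_2^2-\alpha_1^2=(1-t^2)(1-t_*^2)\ge0$, we have
\begin{equation}\label{eq:sign}
\alpha_jd_*\ge0\quad\text{and}\quad
|\alpha_j|\ge|t-t_*|\ge\gamma_*|\gamma-\gamma_*|\qquad(j=1,2).
\end{equation}

Choose constants $\varepsilon,\nu,L>0$ such that, for all $M$ near $M_*$ and
all $t\in(0,1]$,
\[
\varepsilon\norm{F_t}<1,\qquad \varepsilon\gamma_*\norm{g}^2\ge\nu,\qquad
|d-d_*|\le L\norm{M-M_*}.
\]
By \eqref{eq:sign}, the $j$th diagonal entry in \eqref{eq:diag} is at least
\[
|\alpha_j|\big(\nu|\gamma-\gamma_*|-L\norm{M-M_*}\big).
\]
Put $K:=L/\nu$. If $|\gamma-\gamma_*|>K\norm{M-M_*}$, both entries are positive,
so $F_t+\varepsilon F_t^2$ has at least two positive eigenvalues. So does $F_t$,
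because $\lambda+\varepsilon\lambda^2$ has the sign of $\lambda$ when
$\varepsilon|\lambda|<1$. Thus $f(M,\gamma)>f(M,\gamma_*)$. Once
$K\norm{M-M_*}<\gamma_*$, the remaining $\gamma\in\Omega$ form a compact set
containing $\gamma_*$, and the infimum is attained there.
\end{proof}

We can now prove \cite[Theorem~3.7]{Aliyev2021}.

\begin{theorem}[Local Quadratic Convergence]\label{thm:main}
Let $\omega_*$ be a local maximizer of $\mu$ with $\mu''(\omega_*)\ne0$, and let
Assumptions~\ref{ass:simple} and~\ref{ass:nondeg} hold. There are constants
$c,\delta>0$ such that the iterates of Algorithm~\ref{alg} satisfy
\[
|\omega_{k+1}-\omega_*|\le c\,|\omega_k-\omega_*|^2
\]
whenever $\omega_k$ and $\omega_{k+1}$ lie within distance $\delta$ of
$\omega_*$.
\end{theorem}

\begin{proof}
Put $e:=|\omega_{k+1}-\omega_*|$ and $\rho:=\max\{e,|\omega_k-\omega_*|\}$, so
that $\rho\le\delta$. We take $\delta\le\min\{1,\beta/2\}$ and decrease it as
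needed. Since $\mu'(\omega_*)=0$ and $\mu''(\omega_*)<0$, there is a constant
$\kappa>0$ with
\begin{equation}\label{eq:growth}
\mu(\omega_*)-\mu(\omega_{k+1})\ge\kappa e^2 .
\end{equation}

Let $|\omega-\omega_*|\le\rho$. Then $R(\ri\omega)=O(1)$ because $A$ is stable,
and $\norm{R^{\cV_k}(\ri\omega)}\le2/\beta$ by Assumption~\ref{ass:nondeg}. The
derivative of either resolvent with respect to $s$ is minus its square, and is
therefore $O(1)$ as well. Hence Lemma~\ref{lem:error} gives
\begin{equation}\label{eq:E}
E(\omega):=H^{\cV_k}(\ri\omega)-H(\ri\omega)=O(\rho^3),\qquad
E'(\omega)=O(\rho^2).
\end{equation}
In particular $H^{\cV_k}(\ri\omega_*)=M_*+O(\rho^3)$, while
$H(\ri\omega_{k+1})=M_*+O(e)$. By Lemma~\ref{lem:inner}, the infima that define
$\mu^{\cV_k}(\omega_*)$ and $\mu(\omega_{k+1})$ are attained at points
\begin{equation}\label{eq:gammas}
\widetilde\gamma=\gamma_*+O(\rho^3)\qquad\text{and}\qquad
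\widehat\gamma=\gamma_*+O(e),
\end{equation}
respectively.

Consider the difference
\[
\phi(\omega,\gamma):=f\big(H(\ri\omega)+E(\omega),\gamma\big)
-f\big(H(\ri\omega),\gamma\big)
\]
on the segment from $(\omega_*,\widetilde\gamma)$ to
$(\omega_{k+1},\widehat\gamma)$. For small $\delta$, both points at which $f$ is
evaluated lie in $\cN$, where $\nabla f$ is bounded and Lipschitz. The chain
rule and \eqref{eq:E} then give, along the segment,
\begin{equation}\label{eq:grad}
\nabla\phi=O\big(\norm{E}+\norm{E'}\big)=O(\rho^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:chain}
\mu(\omega_*)+\phi(\omega_*,\widetilde\gamma)
\;\le\;\mu^{\cV_k}(\omega_*)
\;\le\;\mu^{\cV_k}(\omega_{k+1})
\;\le\;\mu(\omega_{k+1})+\phi(\omega_{k+1},\widehat\gamma).
\end{equation}
The first inequality uses $\widetilde\gamma$ as a trial point for
$\mu(\omega_*)$, the second is the optimality of $\omega_{k+1}$, and the third
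uses $\widehat\gamma$ as a trial point for $\mu^{\cV_k}(\omega_{k+1})$.

Combining \eqref{eq:growth} with \eqref{eq:chain}, and applying the mean value
theorem with \eqref{eq:gammas} and \eqref{eq:grad}, we find
\[
\kappa e^2\le\phi(\omega_{k+1},\widehat\gamma)-\phi(\omega_*,\widetilde\gamma)
=O\big(\rho^2(e+\rho^3)\big).
\]
Either $e\le\rho^3$, or the right-hand side is $O(\rho^2e)$ and we may divide by
$e$. In both cases $e\le c\rho^2$ for a constant $c$. Finally, decrease $\delta$
so that $c\delta<1$. Then $e<\rho$ unless $\rho=0$, so
$\rho=|\omega_k-\omega_*|$, and the theorem follows.
\end{proof}

\begin{remark}
The hypothesis on $\mu''(\omega_*)$ is used only to obtain \eqref{eq:growth}.
The iterate $\omega_{k-1}$, which \cite{Aliyev2021} also takes close to
$\omega_*$, plays no role. The cases $\omega_*=0$ and $\gamma_*=1$ are set aside
in \cite{Aliyev2021} and are not covered here either. In both, every singular
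value of $T(M_*,\gamma_*)$ has even multiplicity, so
Assumption~\ref{ass:simple} fails.
\end{remark}

\section{Conclusion}
Under the assumptions of \cite{Aliyev2021}, the local quadratic rate follows
from the three inequalities in \eqref{eq:chain}, an error formula for the
transfer function, and a linear bound on the displacement of the inner
minimizer. Simplicity of the singular value is enough for this bound, so no
second-order condition in $\gamma$ has to be assumed. The argument covers the
truncated interval $[\Gamma,1]$, including a minimizer at $\Gamma$, and also the
full interval $(0,1]$ when the inner infimum at $\omega_*$ is attained. Like the
original theorem, it concerns iterates that are already close to $\omega_*$, and
it does not assert global convergence.

\end{document}
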